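# Antagonistic Control of Linear Systems: Exactness, Boundedness and Conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input of a stable and controllable linear time-invariant system tries to maximize the energy of one output while the energies of $M$ other outputs stay below given thresholds. For locally square integrable inputs, Anand and Teixeira gave a semi-definite program (SDP), stated to be exact for $M=1$ and an upper bound for $M>1$, and sufficient conditions for unboundedness. We determine the worst-case cost for every $M$. It is finite if and only if a rank and zero-counting condition holds, and it then equals the value of an SDP whose storage matrix has no sign constraint. The earlier SDP can exceed this cost by an arbitrary factor, even for $M=1$. It is exact for all objectives and thresholds if and only if an integer $k$, the order of the redundancy among the constrained outputs, is zero. We also treat attacks that stop at a finite time of their own choice. Their cost is NP-hard to compute, but for fixed $k$ polynomially many SDPs give it to any accuracy. For these attacks and $k\ge1$, the worst-case conservatism of the earlier SDP equals that of the semi-definite relaxation for $M$ concentric ellipsoids in $\mathbb R^k$. In particular, that SDP is exact for them when $M\le2$ or $k\le1$.

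## 1 Introduction

We study the continuous-time linear time-invariant (LTI) system
$$
\dot x=Ax+Bu,\quad x(0)=0,\qquad y_j=C_jx+D_ju,\quad j=0,1,\dots,M, \tag{1}
$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The output $y_0$ measures performance loss, and $y_1,\dots,y_M$ are watched by energy detectors. The *antagonistic control problem* of [1], with quadratic costs, is
$$
V_e=\sup_{u\in\mathcal L_{2e}}\big\{\|y_0\|^2:\ \|y_j\|^2\le1,\ j=1,\dots,M\big\}. \tag{2}
$$
Weights, thresholds and the average over several performance outputs have been absorbed into the output matrices. An adversary who only cares about the damage done before the first alarm solves instead
$$
V_f=\sup_{T>0,\ u\in\mathcal L_{2e}}\big\{\|y_0\|_T^2:\ \|y_j\|_T^2\le1,\ j=1,\dots,M\big\}. \tag{3}
$$
Both problems are tied to the matrix inequality
$$
\begin{bmatrix}A^\top P+PA&PB\\B^\top P&0\end{bmatrix}+\Gamma_0-\sum_{j=1}^M\gamma_j\Gamma_j\preceq0,\qquad\gamma\ge0,\quad P=P^\top, \tag{4}
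$$
where $\Gamma_j=[C_j\ D_j]^\top[C_j\ D_j]$. For a nonempty set $\Omega\subseteq\mathbb R^n$, let
$$
S(\Omega)=\inf\Big\{\sum_j\gamma_j:\ (4)\text{ holds and }\xi^\top P\xi\ge0\ \ \forall\xi\in\Omega\Big\}. \tag{5}
$$
This is an SDP when $\Omega$ is a point or a subspace. Write $S_0=S(\{0\})$ and $S_+=S(\mathbb R^n)$.

Theorem 5 of [1] states that $V_e=S_+$ for $M=1$, and Theorem 10 of [1] gives $V_e\le S_+$ for all $M$. The first statement needs a correction.

**Example 1.** Let $0<\varepsilon\le1$, $\dot x=-x+u$, $y_0=u$ and $y_1=\operatorname{col}(\varepsilon u,\,u-2x)$. Every feasible input of (2) lies in $\mathcal L_2$, and the map $u\mapsto u-2x$ is all-pass. Hence $V_e=1/(1+\varepsilon^2)$.

On $[0,T]$, the input $u=e^{t-T}$ gives $u-2x=e^{-t-T}$. Letting $T\to\infty$ shows that $V_f\ge\varepsilon^{-2}$. Since $V_f\le S_+$, and $(\gamma,P)=(\varepsilon^{-2},0)$ is feasible, $S_+=V_f=\varepsilon^{-2}$. Thus $S_+/V_e$ can be arbitrarily large. ◁

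The dissipativity theorem invoked in [1] concerns integrals over all intervals $[0,T]$. For $M=1$, the argument there therefore computes $V_f$ rather than $V_e$. We treat both values, for any number of constraints.

**Contributions:** Throughout, $A$ is Hurwitz and $(A,B)$ is controllable. Our main result, Theorem 7, is the identity
$$
V_e=\begin{cases}S_0&\text{if }S_+<\infty,\\ \infty&\text{otherwise,}\end{cases}
$$
together with a necessary and sufficient test for the first case in terms of zeros. It allows multiple inputs, direct feedthrough and rank-deficient transfer matrices, and it assumes no bound on the input energy.

The other results are governed by the redundancy order $k\le n$ of the detector outputs (Definition 4). Table 1 lists them.

*Table 1. Summary of results, all for arbitrary $M$.*

| Value | Result | Guarantee |
|---|---|---|
| $V_e$ | Theorem 7 | Exact SDP; necessary and sufficient conditions for boundedness |
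| $V_e$ | Theorem 9 | $V_e=S_+$ for all objectives and thresholds if and only if $k=0$ |
| $V_f$ | Theorem 12 | Exact formula; approximation scheme for fixed $k$ |
| $V_f$ | Theorem 13, Proposition 14 | Best possible bound on $S_+/V_f$; NP-hardness |

**Related works:** Antagonistic control on a fixed horizon was introduced in [10]. The output-to-output gain [15] is the single-constraint problem in discrete time, and [15] also relates its boundedness to unstable zeros. Its cyclic variant, which corresponds to $S_0$ with $M=1$, is computed in [2].

For inputs in $\mathcal L_2$, the S-procedure with several constraints is lossless [11]. The work [13] uses this for several detectors under a bound on the attack energy. We claim no novelty for that case, and the convexity argument in Lemma 5 adapts the time-shift idea of [11]. In contrast, (2) admits inputs of infinite energy, and (3) leaves the terminal state free.

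Stable factorizations such as the one in Theorem 7 are familiar from unknown-input observers [7]. Their equivalence with a single finite-horizon energy inequality is a form of Leech's theorem [9]. Minimal polynomial bases [4], which define $k$, are used for residual generation in [5].

The logarithmic gap of the semi-definite relaxation for static problems over concentric ellipsoids is due to Nemirovski, Roos and Terlaky [12]. Our contribution on this point is that the dynamic gap equals the static one in dimension $k$.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|y\|_T^2=\int_0^T|y|^2dt$, and $\|y\|=\lim_{T\to\infty}\|y\|_T$. The space $\mathcal L_{2e}$ consists of the signals with $\|y\|_T<\infty$ for all $T$. The ring of proper stable real rational functions is $\mathcal{RH}_\infty$. A square matrix over this ring is *unimodular* if its inverse also has entries in it. Transfer matrices act on $\mathcal L_{2e}$ from zero initial state. Sums and maxima over $j$ run over $1,\dots,M$, and $\inf\emptyset=\infty$.

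## 2 Infinite-horizon attacks

The following assumption is the one made in [1].

**Assumption 2.** The matrix $A$ is Hurwitz, and $(A,B)$ is controllable. ◁

Let $G_j$ be the transfer matrix from $u$ to $y_j$. Stack the detector outputs as $\bar y=\operatorname{col}(y_1,\dots,y_M)=\bar Cx+\bar Du$, with transfer matrix $\bar G$.

**Definition 3 (Zero count).** Let $G$ be a matrix over $\mathcal{RH}_\infty$ of normal rank $r$, and take a greatest common divisor of its $r\times r$ minors. Then $\nu(G)$ is the number of zeros of this divisor in $\{\Re s\ge0\}\cup\{\infty\}$, with multiplicity. We set $\nu(0)=0$. ◁

For a nonzero scalar function, $\nu$ is the relative degree plus the number of finite zeros with $\Re s\ge0$.

**Definition 4 (Redundancy order).** Take a minimal polynomial basis of the left null space of $\bar G$, with row degrees $k_i$ [4]. The redundancy order is $k=\sum_ik_i$. Dividing row $i$ by $(s+1)^{k_i}$ gives the *parity filter* $N$. ◁

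The filter $N$ is proper and stable, has McMillan degree at most $k$, and satisfies $N\bar G=0$. The sum of the minimal indices is at most the McMillan degree of $\bar G$ [8, Section 6.5], so $k\le n$. Moreover, $k=0$ exactly when the column space of $\bar G$ is spanned by constant vectors. This includes every $\bar G$ of full row rank, for which $N$ is empty.

Drive a minimal realization $(A_N,B_N,C_N,D_N)$ of $N$ by $\bar y$, and call its state $\eta$. Its output is identically zero. If $x(T)=0$, continuing with $u=0$ gives $\bar y=0$ after $T$, so observability forces $\eta(T)=0$. By linearity and controllability,
$$
\eta=Lx\quad\text{for a matrix }L\text{ with }\operatorname{rank}L\le k .
$$
This matrix is determined by $LB=B_N\bar D$ and $LA=A_NL+B_N\bar C$. If $k=0$, we take $L=0$.

We need two lemmas. For an input on $[0,T]$, define its *energy vector* $e(u)=(\|y_0\|_T^2,\dots,\|y_M\|_T^2)$. Let $E(\Omega)$ be the set of energy vectors, over all $T$, of inputs with $x(T)\in\Omega$. For $E\subseteq\mathbb R_+^{M+1}$, put
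$$
g(E)=\inf\{v\ge0:\ z_0\le v\max_jz_j\ \ \forall z\in E\}.
$$
Scaling the input shows that $V_f=g(E(\mathbb R^n))$.

Delaying an input changes neither its energy vector nor its terminal state, so finitely many inputs can be placed on a common horizon. If an input ends at $x=0$, another can be run after it, and the energy vectors add. Finally, integrating (4) gives
$$
\|y_0\|_T^2\le\sum_j\gamma_j\|y_j\|_T^2-x(T)^\top Px(T). \tag{6}
$$
In particular, $V_e\le V_f\le S_+$.

We use the following classical fact [18, 16]. Suppose that $(A,B)$ is controllable and that the *supply* $\sum_j\gamma_jz_j-z_0$ is nonnegative on $E(\{0\})$. Then its infimum over $E(\{\xi\})$, the *required supply*, is a quadratic form $\xi^\top P\xi$, and this $P$ is the largest solution of (4) for the given $\gamma$.

**Lemma 5.** *Each set $E(\{\xi\})$ is convex. For every nonempty $\Omega$ we have $S(\Omega)=g(\operatorname{conv}E(\Omega))$, and the infimum in (5) is attained when it is finite.*

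**Proof.** Let $u_1,u_2$ end at $\xi$, and let $0\le\lambda\le1$. Then
$$
\lambda e(u_1)+(1-\lambda)e(u_2)=e\big(\sqrt{\lambda(1-\lambda)}\,(u_1-u_2)\big)+e\big(\lambda u_1+(1-\lambda)u_2\big).
$$
The first input on the right ends at $0$ and the second at $\xi$. Running them in this order proves convexity.

Put $v=g(\operatorname{conv}E(\Omega))$. Inequality (6) gives $v\le S(\Omega)$. Conversely, suppose that $v<\infty$. The convex set
$$
\{(z_0-vz_j)_{j=1}^M:\ z\in\operatorname{conv}E(\Omega)\}
$$
misses the open positive orthant. Separation gives a probability vector $p$ with $\sum_jp_j(z_0-vz_j)\le0$ on $E(\Omega)$. So the supply with $\gamma=vp$ is nonnegative on $E(\Omega)$.

It is also nonnegative on $E(\{0\})$. Otherwise, a large multiple of an offending input, followed by any input ending in $\Omega$, would have negative supply. The required supply now provides a solution $P$ of (4) that is nonnegative on $\Omega$, and $\sum_j\gamma_j=v$. ∎

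The next lemma removes the terminal term from (6), even when $P$ is indefinite and the state diverges.

**Lemma 6.** *Suppose that $G_0=H\bar G$ with $H$ over $\mathcal{RH}_\infty$, and let $(\gamma,P)$ satisfy (4). Then:*

*(a) $\|y_0\|^2\le\sum_j\gamma_j\|y_j\|^2$ for every $u\in\mathcal L_{2e}$ with $\bar y\in\mathcal L_2$.*

*(b) $\|y_0\|_T^2\le\sum_j\gamma_j\|y_j\|_T^2$ whenever $Lx(T)=0$.*

**Proof.** Let $\Lambda=\operatorname{diag}(\gamma_jI)$. Multiplying (4) by $\operatorname{col}((i\omega I-A)^{-1}B,I)$ and its adjoint eliminates $P$ and leaves
$$
G_0(i\omega)^*G_0(i\omega)\preceq\bar G(i\omega)^*\Lambda\bar G(i\omega).
$$
Let $w\in\mathcal L_2$ satisfy $Nw=0$. By counting dimensions, $\ker N(i\omega)=\operatorname{im}\bar G(i\omega)$ for all but finitely many $\omega$. So, for almost every $\omega$, the Fourier transform of $w$ has the form $\hat w=\bar G(i\omega)v$. Then $|H\hat w|^2=|G_0v|^2\le\hat w^*\Lambda\hat w$, and Parseval's identity yields
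$$
\|Hw\|^2\le\|\Lambda^{1/2}w\|^2. \tag{7}
$$
No integrability of $v$ is needed here.

For (a), take $w=\bar y$. For (b), let $w=\bar y$ on $[0,T]$ and $w=0$ afterwards. The parity filter has zero output on $[0,T]$ and zero state at $T$, so $Nw=0$. By causality $\|y_0\|_T\le\|Hw\|$, and (7) applies. ∎

We can now state the main result.

**Theorem 7.** *Under Assumption 2, the following statements hold for every $M\ge1$.*

*(a) These conditions are equivalent:*

- *(i) $V_e<\infty$;*
- *(ii) $G_0=H\bar G$ for some $H$ over $\mathcal{RH}_\infty$;*
- *(iii) $\bar G$ and $\operatorname{col}(G_0,\bar G)$ have the same normal rank and the same zero count $\nu$;*
- *(iv) $S_+<\infty$.*

*(b) If they hold, then $V_e=S_0$. The supremum in (2) is approached by compactly supported inputs that return the state to the origin.*

*(c) If they fail, then a single input $u\in\mathcal L_{2e}$ satisfies all the constraints of (2) and has $\|y_0\|=\infty$.*

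**Proof.** The ring $\mathcal{RH}_\infty$ is a Euclidean domain whose units are the nonzero functions with $\nu=0$ [17]. Hence $\bar G$ has a Smith form
$$
\bar G=U\begin{bmatrix}\operatorname{diag}(d_1,\dots,d_r)&0\\0&0\end{bmatrix}W, \tag{8}
$$
with $U,W$ unimodular and $d_l\ne0$. Let $f_1,\dots,f_m$ be the columns of $G_0W^{-1}$, and consider the condition
$$
f_l=0\ \text{ for }l>r,\qquad h_l:=f_l/d_l\ \text{ is proper and stable for }l\le r. \tag{9}
$$
It implies (ii), with $H=[h_1\ \cdots\ h_r\ \ 0]U^{-1}$.

*(i) implies (9).* By scaling, $\|y_0\|^2\le V_e\|\bar y\|^2$ whenever $\bar y\in\mathcal L_2$. Let $u$ be the response of the $l$th column of $W^{-1}$ to a scalar signal $v\in\mathcal L_{2e}$. Then $y_0=f_lv$. For $l>r$ we have $\bar y=0$, so $f_l=0$. For $l\le r$, there is a constant $c$ such that
$$
\|f_lv\|\le c\|d_lv\|\quad\text{whenever }d_lv\in\mathcal L_2 .
$$
Letting $v$ range over $\mathcal L_2$ gives $|f_l(i\omega)|\le c|d_l(i\omega)|$ for all $\omega$. Thus $h_l$ is proper.

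Next let $v$ have Laplace transform $1/((s+1)^\rho d_l)$, where the integer $\rho$ exceeds the relative degree of $d_l$. Then $v\in\mathcal L_{2e}$ and $d_lv\in\mathcal L_2$. So $f_lv$, whose transform is $h_l/(s+1)^\rho$, lies in $\mathcal L_2$. Hence $h_l$ has no pole with $\Re s\ge0$.

*(ii) implies (iii).* A unimodular row operation turns $\operatorname{col}(G_0,\bar G)$ into $\operatorname{col}(0,\bar G)$. Unimodular factors preserve the rank and, by the Cauchy–Binet formula, the zero count.

*(iii) implies (9).* Up to unimodular factors, $\operatorname{col}(G_0,\bar G)$ is $[f_1\ \cdots\ f_m]$ stacked on the middle factor of (8). Equal ranks force $f_l=0$ for $l>r$.

One $r\times r$ minor of the stacked matrix is $\Delta=d_1\cdots d_r$, so the greatest common divisor of these minors divides $\Delta$. Equal zero counts make the quotient a unit. Therefore $\Delta$ divides every such minor. Replacing row $l$ of the diagonal block by row $i$ of $[f_1\ \cdots\ f_r]$ gives the minor $\pm\Delta\,(f_l)_i/d_l$. This proves (9).

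*(ii) implies (iv), and (iv) implies (i).* By causality, $z_0\le\|H\|_{\mathcal H_\infty}^2\sum_jz_j$ on $E(\mathbb R^n)$, and hence on its convex hull. Lemma 5 gives $S_+\le M\|H\|_{\mathcal H_\infty}^2$. Since $V_e\le S_+$, part (a) is proved.

For (b), Lemma 6(a) gives $V_e\le S_0$. Conversely, extending an input that ends at $x=0$ by zero leaves all its output energies unchanged. Such inputs therefore achieve, in supremum, the value $g(E(\{0\}))$. By Lemma 5 this value is $S_0$.

For (c), suppose that no such input exists. By scaling, $y_0\in\mathcal L_2$ for every $u$ in
$$
\mathcal F=\{u\in\mathcal L_{2e}:\bar y\in\mathcal L_2\}.
$$
With the seminorms $\|\bar y\|$ and $\|u\|_T$, $T\in\mathbb N$, this is a Fréchet space. The map $u\mapsto y_0\in\mathcal L_2$ has a closed graph, because the system is continuous on each finite interval. By the closed graph theorem, there are $c$ and $T$ such that
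$$
\|y_0\|\le c(\|\bar y\|+\|u\|_T)\qquad\forall u\in\mathcal F .
$$
Applying this to $u$ delayed by $T$ removes the last term. Hence $V_e\le c^2M$, which contradicts the failure of (i). ∎

Thus inputs of infinite energy either make the cost infinite or give the adversary no advantage. Condition (iii) covers the tests on unstable zeros and relative degrees in [1, Theorems 5, 6 and 10]. It also detects cases that those tests miss.

**Example 8.** Let $M=1$, $G_0=(s-1)/(s+1)$ and $G_1=G_0^2$. The only zero of $G_1$ is a zero of $G_0$, and the relative degrees agree. However, $\nu(G_1)=2$ and $\nu(\operatorname{col}(G_0,G_1))=1$, so $V_e=\infty$. ◁

We next identify the detectors for which the program $S_+$ of [1] always computes $V_e$.

**Theorem 9.** *Let Assumption 2 hold, and fix $\bar G$, with redundancy order $k$.*

*(a) If $k=0$, then $V_e=V_f=S_+$ for every proper stable $G_0$ and all thresholds.*

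*(b) If $k\ge1$, there are a proper stable $G_0$ and thresholds $\delta_j>0$ such that $V_e<V_f\le S_+<\infty$.*

*Here thresholds $\delta_j$ are imposed by replacing $y_j$ with $y_j/\sqrt{\delta_j}$, which does not change $k$.*

**Proof.** For (a), we may assume that $V_e<\infty$. Take $\gamma$ optimal for $S_0=V_e$. Since $L=0$, Lemma 6(b) gives $z_0\le\sum_j\gamma_jz_j$ on all of $E(\mathbb R^n)$. By Lemma 5, $S_+\le S_0$.

For (b), let $U_r$ be the first $r$ columns of $U$ in (8), and let $W_r$ be the first $r$ rows of $W$. The matrix $U_r$ has full column rank on the imaginary axis and at infinity. So it has an inner–outer factorization $U_r=\Theta O$, with $\Theta$ inner and $O$ unimodular [17]. Define
$$
G_0=O\operatorname{diag}(d_1,\dots,d_r)W_r,
$$
and take a minimal realization of $\operatorname{col}(G_0,\bar G)$. Then $G_0=O[I_r\ 0]U^{-1}\bar G$, so $S_+<\infty$ and $y_0\in\mathcal L_2$ whenever $\bar y\in\mathcal L_2$. Also $\bar y=\Theta y_0$, so in that case $\|y_0\|=\|\bar y\|$. Hence $V_e\le\sum_j\delta_j$ for any thresholds.

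The column spaces of $\Theta$ and $\bar G$ agree and $k\ge1$, so $\Theta$ is not constant. There is therefore a smooth $w$, compactly supported in $(0,T)$, whose response $\Theta w$ does not vanish identically after $T$. Since $\Theta$ is inner, $\|\Theta w\|_T<\|w\|_T$.

Let $R$ be a rational right inverse of $G_0$. For large $\rho$, applying the proper system $R/(s+1)^\rho$ to $(d/dt+1)^\rho w$ gives an input $u\in\mathcal L_{2e}$ with $y_0=w$. For this input, choose $\delta_j>\|y_j\|_T^2$ with $\sum_j\delta_j<\|w\|_T^2$. Then $V_f\ge\|w\|_T^2>V_e$. ∎

## 3 Finite-horizon attacks

By Theorem 7, the values $V_e\le V_f\le S_+$ are either all finite or all infinite. In this section we compute $V_f$ and compare it with $S_+$. Both tasks reduce to a static problem in dimension $k$.

**Definition 10 (Static gap).** For $M,d\ge1$, let $\kappa(M,d)$ be the least constant such that $\operatorname{tr}Z_0\le\kappa(M,d)\max_j\operatorname{tr}Z_j$ for all positive semi-definite $d\times d$ matrices $Z_0,\dots,Z_M$ that satisfy
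$$
\zeta^\top Z_0\zeta\le\max_j\zeta^\top Z_j\zeta\qquad\forall\zeta\in\mathbb R^d. \tag{10}
$$
◁

This is the worst ratio of the semi-definite relaxation for maximizing a convex quadratic form over $M$ concentric ellipsoids in $\mathbb R^d$. It is nondecreasing in both arguments, and $\kappa(M,1)=1$.

**Lemma 11.** *Suppose that $V_e<\infty$. If $\Omega$ is a subspace with $\dim L\Omega\le d$, where $d\ge1$, then $S(\Omega)\le\kappa(M,d)V_f$.*

**Proof.** Let $z\in\operatorname{conv}E(\Omega)$. Absorbing the convex weights into the inputs, write $z=\sum_{l=1}^qe(u_l)$. Here the $u_l$ share a horizon $T$ and end at states $\xi_l\in\Omega$. Adding zero inputs, we may assume that $q\ge d$.

Mixing the $u_l$ by an orthogonal $q\times q$ matrix does not change this sum. The map $c\mapsto\sum_lc_lL\xi_l$ has rank at most $d$, so we can choose the last $q-d$ rows of the orthogonal matrix in its kernel. We may thus assume that $L\xi_l=0$ for $l>d$.

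Put $z'=\sum_{l>d}e(u_l)$ and $u_\zeta=\sum_{l\le d}\zeta_lu_l$. Define positive semi-definite matrices by
$$
\zeta^\top Z_j\zeta=e(u_\zeta)_j+\frac{|\zeta|^2}{d}z'_j,\qquad j=0,\dots,M .
$$
Then $\operatorname{tr}Z_j=z_j$.

Fix $\zeta$, and let $\xi$ be the terminal state of $u_\zeta$. By Lemma 5, $S(\{\xi\})=g(E(\{\xi\}))\le V_f$. Take $(\gamma,P)$ optimal for $S(\{\xi\})$. Applying (6) to $u_\zeta$, and Lemma 6(b) to each $u_l$ with $l>d$, gives
$$
\zeta^\top Z_0\zeta\le\sum_j\gamma_j\,\zeta^\top Z_j\zeta\le V_f\max_j\zeta^\top Z_j\zeta .
$$
So $Z_0,V_fZ_1,\dots,V_fZ_M$ satisfy (10), and $z_0\le\kappa(M,d)V_f\max_jz_j$. Lemma 5 completes the proof. ∎

### 3.1 Exact value and approximation

For $a\in\operatorname{im}L$, define the subspace $\Omega_a=\{\xi:L\xi\in\mathbb Ra\}$.

**Theorem 12.** *Let Assumption 2 hold, and suppose that $V_e<\infty$. Then:*

*(a) $V_f=\sup_{a\in\operatorname{im}L}S(\Omega_a)$.*

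*(b) For $0<\varepsilon<1$, one auxiliary SDP yields a set $\mathcal N\subseteq\operatorname{im}L$ of at most $(1+2\sqrt M/\varepsilon)^k$ vectors such that*
$$
\max_{a\in\mathcal N}S(\Omega_a)\le V_f\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\max_{a\in\mathcal N}S(\Omega_a).
$$

**Proof.** Lemma 11 with $d=1$ gives $S(\Omega_a)\le V_f$. Every trajectory ends in some $\Omega_a$, so (6) gives the reverse inequality in (a).

For (b), take $\mathcal N=\{0\}$ if $L=0$. Otherwise define, on $\operatorname{im}L$,
$$
|\eta|_*^2=\inf\{\|\bar y\|_T^2:\ T>0,\ Lx(T)=\eta\}=\min_{L\xi=\eta}\xi^\top\bar P\xi .
$$
Here $\bar P\succeq0$ is the largest solution of (4) with $\Gamma_0=0$ and all $\gamma_j=1$, which is found by maximizing $\operatorname{tr}P$. Stability of the parity filter gives $|\eta(T)|\le c\|\bar y\|_T$ with $c$ independent of $T$. So $|\cdot|_*$ is a Euclidean norm.

Let $\mathcal N$ be a maximal subset of its unit sphere with mutual distances at least $\varepsilon/\sqrt M$. Comparing volumes gives the bound on its size. Write $S_{\mathcal N}=\max_{a\in\mathcal N}S(\Omega_a)$.

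Let $u$ be feasible for (3), and put $\eta=Lx(T)$. Then $|\eta|_*\le\sqrt M$. By maximality of $\mathcal N$, there are $a\in\mathcal N$ and $\eta'$ with $|\eta'|_*<\varepsilon$ and $\eta+\eta'\in\mathbb Ra$. Choose an input $u'$ with terminal filter state $\eta'$ and $\|\bar y'\|_T\le\varepsilon$, placing both inputs on a common horizon. Then $u+u'$ ends in $\Omega_a$, so
$$
\|y_0\|_T\le\|y_0+y_0'\|_T+\|y_0'\|_T\le(1+\varepsilon)\sqrt{S_{\mathcal N}}+\varepsilon\sqrt{V_f}.
$$
Taking the supremum over $u$ and $T$ proves (b). ∎

For fixed $k$, the number of SDPs is polynomial in $M$ and $1/\varepsilon$. It does not depend on $n$ or on a horizon.

### 3.2 Conservatism of a single SDP

**Theorem 13.** *The following statements hold for systems satisfying Assumption 2.*

*(a) Let $M,d\ge1$. Every system with $M$ constraints and redundancy order $k\le d$ satisfies*
$$
V_f\le S_+\le\kappa(M,d)\,V_f .
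$$
*For each $M$ and $d$, no smaller constant is valid for all such systems.*

*(b) When $M$ and $k$ are unrestricted, it is NP-hard to approximate $V_f$ within any fixed factor smaller than $17/16$, even for $A=-I$ and $B=I$.*

**Proof.** If $V_e=\infty$, the inequalities are trivial. Otherwise the upper bound is Lemma 11 with $\Omega=\mathbb R^n$.

For the remaining claims we embed a static problem into (3). Let $F_0,\dots,F_M$ be matrices with $d$ columns such that
$$
\theta=\sup\{|F_0\zeta|^2:\ |F_j\zeta|\le1,\ j=1,\dots,M\}<\infty .
$$
Let $K\ge\max_j\|F_j\|$, in operator norm. Consider the system
$$
\dot x=-x+u,\qquad w=u-2x,\qquad y_0=F_0u,\qquad y_j=\operatorname{col}(F_ju,\,Kw), \tag{11}
$$
with $x(t),u(t)\in\mathbb R^d$. It has $k\le n=d$.

For any matrix $F$ we have $|Fu|^2-|Fw|^2=2\frac{d}{dt}|Fx|^2$, and so
$$
\|Fu\|_T^2=2|Fx(T)|^2+\|Fw\|_T^2 .
$$
Since $|F_0\zeta|^2\le\theta\max_j|F_j\zeta|^2\le\theta K^2|\zeta|^2$ for all $\zeta$, it follows that
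$$
\|y_0\|_T^2\le\theta\Big(\max_j2|F_jx(T)|^2+K^2\|w\|_T^2\Big)\le\theta\max_j\|y_j\|_T^2 .
$$
Thus $V_f\le\theta$.

The input $u=\sqrt2\,e^{t-T}\zeta$ gives $w=\sqrt2\,e^{-t-T}\zeta$. As $T\to\infty$, its energy vector tends to $(|F_0\zeta|^2,\dots,|F_M\zeta|^2)$. Hence $V_f=\theta$. Averaging these vectors over an orthonormal basis of $\mathbb R^d$ and using Lemma 5 gives
$$
\operatorname{tr}F_0^\top F_0\le S_+\max_j\operatorname{tr}F_j^\top F_j. \tag{12}
$$

Given matrices $Z_j$ satisfying (10), take $F_j=Z_j^{1/2}$, so that $V_f\le1$. If $S_+\le cV_f$ holds for all systems in (a), then (12) gives $\operatorname{tr}Z_0\le c\max_j\operatorname{tr}Z_j$. Therefore $c\ge\kappa(M,d)$.

For (b), take a graph on $d$ vertices. Let $F_0$ be its signed edge–vertex incidence matrix, $M=d$, $F_j\zeta=\zeta_j$ and $K=1$. A convex function on a cube is maximized at a vertex, so $V_f=\theta$ is four times the size of a maximum cut. Approximating that size within a fixed factor smaller than $17/16$ is NP-hard [6]. ∎

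It remains to evaluate the constant. This is a finite-dimensional question, for which known tools suffice. In particular, the logarithmic order in part (c) below is due to [12].

**Proposition 14.** *The static gap has the following properties.*

*(a) $\kappa(M,d)=1$ if $M\le2$ or $d=1$.*

*(b) For $M\ge3$ and $d\ge2$, we have $\kappa(M,d)\ge1+\cos(\pi/M)$, with equality if $d=2$ or $M\le5$.*

*(c) $\tfrac14\min\{d,\lfloor\log_5M\rfloor\}\le\kappa(M,d)\le\min\{d,\,2\ln(2M^2)\}$.*

**Proof.** Let the $Z_j$ satisfy (10), normalized so that $\max_j\operatorname{tr}Z_j=1$. Put $\tau=\operatorname{tr}Z_0$.

First let $d=2$ and $\tau>1$. Adding multiples of $I$, we may assume that $\operatorname{tr}Z_j=1$ for all $j\ge1$. For $\zeta=\sqrt2(\cos\varphi,\sin\varphi)$ and $v=(\cos2\varphi,\sin2\varphi)$, we can write
$$
\zeta^\top Z_0\zeta=\tau+b_0^\top v,\qquad\zeta^\top Z_j\zeta=1+b_j^\top v,\quad|b_j|\le1\quad(j\ge1).
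$$
Condition (10) says that the disc with centre $b_0$ and radius $\tau-1$ lies in the convex hull of $b_1,\dots,b_M$. This requires $M\ge3$.

A convex polygon with at most $M$ sides that contains such a disc has area at least $M(\tau-1)^2\tan(\pi/M)$. If it lies in the unit disc, its area is at most $\frac M2\sin(2\pi/M)$. This classical comparison [3, Chapter I] gives $\tau-1\le\cos(\pi/M)$. The regular $M$-gon with $b_0=0$ attains equality.

Now let $d$ be arbitrary. By (10), $Z_0$ vanishes on the common kernel of $Z_1,\dots,Z_M$, so we may assume that $\sum_jZ_j\succ0$. The relaxation
$$
\max\{\operatorname{tr}Z_0X:\ X\succeq0,\ \operatorname{tr}Z_jX\le1,\ j=1,\dots,M\} \tag{13}
$$
has a compact feasible set containing $I$, so its value is at least $\tau$. It has a solution whose rank $\rho$ satisfies $\rho(\rho+1)/2\le M$ [14]. For $M\le5$, write this solution as $YY^\top$, where $Y$ has two columns. Applying the case $d=2$ to the matrices $Y^\top Z_jY$ completes (a) and (b).

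By [12], the value of (13) is at most $2\ln(2M^2)$ times its value over matrices of rank at most one. The latter value is at most $1$ by (10). Also, applying (10) to a leading unit eigenvector of $Z_0$ gives $\tau\le d$.

For the lower bound, let $d'=\min\{d,\lfloor\log_5M\rfloor\}\ge1$. The unit sphere of $\mathbb R^{d'}$ has a $\frac12$-net $\{a_j\}$ with at most $5^{d'}\le M$ points. The matrices $Z_j=a_ja_j^\top$ and $Z_0=I/4$ satisfy (10), which proves (c). ∎

Thus $S_+$ computes $V_f$ exactly for two detectors, and for any number of detectors when $k\le1$. With three detectors the worst ratio is exactly $3/2$. In general, for $k\ge1$, it is of order $\min\{k,\log 2M\}$.

**Example 15.** Example 11 of [1] has $\dot x_1=x_2$, $\dot x_2=-x_2+u$, $y_0=x_1+5x_2$, $y_1=x_2$ and $y_2=x_1$. The substitution $u=v-x_1$ makes $A$ Hurwitz without changing (2), (3) or (5). The values reported in [1] are $S_+=36$ and $S_0=26$, and the first is given there as the bound for inputs in $\mathcal L_{2e}$. Theorem 7 shows that $V_e=26$. Since $M=2$, Theorem 13 shows that $V_f=36$. ◁

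## 4 Conclusion

For stable and controllable LTI systems with quadratic costs, we solved the antagonistic control problem over $\mathcal L_{2e}$ with any number of constraints. A rank and zero-counting test decides whether the cost is finite, and in that case an SDP with sign-free storage gives its exact value.

Requiring nonnegative storage instead bounds the damage done before the first alarm. We characterized the worst-case conservatism of that bound in terms of the number of detectors and their redundancy order, and gave an approximation scheme for fixed redundancy order. The positive and polynomial settings of [1] are not treated here.
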